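# A SHORT PROOF OF THE ADIABATIC BOUND FOR SIMULATED ANNEALING WITH APPLICATION TO CLIENT-SERVER ASSIGNMENT

Claude

*Autonomous unpublished manuscript*

## Abstract

A simulated annealing (SA) algorithm follows a stationary distribution that moves with the temperature. The main theorem of Duong-Ba, Nguyen and Bose bounds its distance from that distribution at the final temperature. We show that the theorem is false as printed, because its proof uses two assumptions that are not stated. With these made explicit, we prove the bound, with a smaller constant, from one identity and the triangle inequality. No ergodic coefficient and no case analysis are needed. The same lines give a bound that holds for every cooling scheme.

*Keywords:* Simulated annealing, time-inhomogeneous Markov chain, adiabatic time, Doeblin condition.

## 1. Introduction

Simulated annealing, due to Kirkpatrick, Gelatt and Vecchi [1], minimizes a cost function by a random local search whose uphill moves become rarer as the temperature falls. At time $k$ the search has a distribution $\nu_k$, and the current transition matrix has a stationary distribution $\pi_k$. Adiabatic analysis asks how slowly one must cool for the two to be close at the final time $K$.

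In [2], Mitra, Romeo and Sangiovanni-Vincentelli studied the finite-time behavior of SA through the ergodic coefficient of a block of steps. In [3], Bradford and Kovchegov bounded adiabatic times for interpolations between two matrices. In [4], Duong-Ba, Nguyen and Bose applied the block method to SA with a prescribed final temperature. Their main result, Theorem 3.1 of [4], concerns blocks of length $L$ and an explicit constant $\gamma_L^k$, recalled in (2.1) below. It assumes a non-increasing function $\alpha_1$ and a strictly decreasing function $\alpha_2$ with

$$0<\alpha_1(K)<\gamma_L^K,\qquad 0<\alpha_2(K)<1,\qquad \sum_{l=K-L}^{K-1}\|\pi_l-\pi_{l+1}\|\le\alpha_1(K)\alpha_2(K), \tag{1.1}$$

where $\|\cdot\|$ is the total variation norm. It asserts, for $K=K_0+nL$, that

$$\|\nu_K-\pi_K\|\le\max\Big\{\prod_{j=1}^{n}\big(1-\gamma_L^{K_0+jL}+\alpha_1(K)\big)\,\|\nu_{K_0}-\pi_{K_0}\|\,;\ \alpha_2(K)\big(1+\alpha_1(K)\big)\Big\}. \tag{1.2}$$

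The superscript in the product is printed there as $kM$. We read it as the end of the block, in agreement with Theorem 4.2 of [4].

This statement cannot be proved as it stands, for two reasons. First, (1.1) limits the drift of $\pi_l$ in the last block only, whereas the recursion in [4] uses the same limit in every block. Second, the block length is taken to be the diameter of the state graph, which can be too short for a nearly periodic chain. We give a counterexample for each. We prove (1.2) under the assumptions that the argument of [4] uses, and deduce it from a bound that assumes nothing about the drift.

The proof in [4] needs the ergodic coefficient, its overlap formula and its contraction property from [5], a separate recursive estimate for the drift, and a recursion with two cases. We know of no other proof of (1.2). Among related bounds, Walton's [6] also rests on the ergodic coefficient, and that of Costa, Morales, An and Kristjuhan [7] uses reversibility, spectral gaps and a comparison of weighted norms. Our proof uses none of these tools. It consists of a lower bound on the probability of one path, followed by the three lines (3.3)–(3.5).

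The ingredients are not new, and the division of the error into contraction and drift is the same as in [2, 4]. The one-step recursion for the error is standard and appears, for example, as equation (1) of [7]. Subtracting a constant from a column is Doeblin's argument, as presented in [8, Chapter 2]. Waiting at a state that is not a local maximum comes from [2]. Giving up part of a contraction rate to replace a sum by a maximum is familiar in control theory [9], [10, Remark 4]. Our contribution is the corrected statement and its short derivation.

Section 2 fixes the notation. Section 3 contains the whole proof. Section 4 applies the result to client-server assignment with exponential and logarithmic cooling. Section 5 gives the counterexamples, and Section 6 concludes.

## 2. Preliminaries

This section describes the algorithm and the one property of matrices that we need.

### 2.1. Simulated annealing algorithm

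Let $\Omega$ be a finite set with at least two states and let $F:\Omega\to\mathbb R$ be a cost function. Each state $x$ has a set of neighbors $\mathcal N(x)\subseteq\Omega\setminus\{x\}$. A *move* is a step from a state to one of its neighbors. We assume that every state can be reached from every other by moves.

Given temperatures $T_0>T_1>\dots>0$, the transition matrix at time $k$ has entries

$$P_k(x,y)=\frac1{|\mathcal N(x)|}\min\big\{1,e^{-(F(y)-F(x))/T_k}\big\},\qquad y\in\mathcal N(x),$$

and the remaining mass of each row lies on the diagonal. Fix $\Delta F\ge\max F-\min F$ and put

$$q_k=\frac{e^{-\Delta F/T_k}}{\max_x|\mathcal N(x)|},\qquad \gamma_L^k=(q_k)^L. \tag{2.1}$$

**Observation 2.1.** *At time $k$ every move has probability at least $q_k$. As $k$ grows, $q_k$ does not increase and the holding probabilities $P_k(x,x)$ do not decrease.*

### 2.2. Markov chain properties

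Distributions are row vectors. For an initial distribution $\nu$ we write $\nu_k=\nu P_0\cdots P_k$. The stationary distribution $\pi_k$ satisfies $\pi_kP_k=\pi_k$.

**Definition 2.1.** (Total variation norm.) *For a real row vector $u$, let $\|u\|=\frac12\sum_x|u(x)|$.*

**Observation 2.2.** *If a matrix $A$ has nonnegative entries and all its rows sum to $r$, then*

$$\|uA\|\le\tfrac12\sum_{x,y}|u(x)|A(x,y)=r\|u\|.$$

## 3. Analysis Framework for Simulated Annealing

Fix $K_0\ge0$ and $L,n\ge1$. Put

$$k_j=K_0+jL,\qquad K=k_n,\qquad \gamma_j=\gamma_L^{k_j}.$$

**Definition 3.1.** (Block and drift.) *For $1\le j\le n$, the matrix of block $j$ is $B_j=P_{k_{j-1}+1}\cdots P_{k_j}$, and its drift is*

$$D_j=\sum_{l=k_{j-1}}^{k_j-1}\|\pi_l-\pi_{l+1}\|.$$

**Definition 3.2.** (Admissible block length.) *The length $L$ is admissible if each $B_j$ has a column whose entries are all at least $\gamma_j$.*

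**Proposition 3.1.** *The column of a state $z$ has this property in either of the following situations.*

*(a) Every state leads to $z$ in exactly $L$ moves.*

*(b) Every state leads to $z$ in at most $R$ moves, where $R\le L$, and $h=P_{K_0}(z,z)$ satisfies $h^R\ge(q_{K_0})^L$.*

*In particular, if $F$ is not constant, there is an $L_0$, independent of $K$, such that every $L\ge L_0$ is admissible.*

*Proof.* Let $q=q_{k_j}$. By Observation 2.1, every move in block $j$ has probability at least $q$. This gives (a).

For (b), wherever the chain is $R$ steps before the end of the block, it can follow a shortest path to $z$ and then stay there. This has probability at least $\min\{q,h\}^R\ge q^L$.

If $F$ is not constant, choose a state $z$ with a neighbor of higher cost. Then $h>0$ and $q_{K_0}<1$, so (b) applies to all large $L$. ∎

**Theorem 3.1.** *Let $L$ be admissible. Let $a_1,\dots,a_n$ be any positive numbers, and put $\rho_j=1-\gamma_j+a_j$. For every cooling scheme and every initial distribution,*

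$$\|\nu_K-\pi_K\|\le\max\Big\{\rho_1\cdots\rho_n\,\|\nu_{K_0}-\pi_{K_0}\|\,;\ \max_{1\le j\le n}\rho_j\cdots\rho_n\,\frac{D_j}{a_j}\Big\}. \tag{3.1}$$

*Proof.* Let $u_k=\nu_k-\pi_k$. Since $\pi_kP_k=\pi_k$,

$$u_k=(u_{k-1}+\pi_{k-1}-\pi_k)P_k. \tag{3.2}$$

Subtract $\gamma_j$ from each entry of the column of $B_j$ given by Definition 3.2, and call the resulting matrix $A_j$. It is nonnegative and its rows sum to $1-\gamma_j$. Moreover, $uA_j=uB_j$ whenever the entries of $u$ sum to zero, as those of every $u_k$ do. Hence

$$u_{k_j}=u_{k_{j-1}}A_j+\sum_{l=k_{j-1}}^{k_j-1}(\pi_l-\pi_{l+1})P_{l+1}\cdots P_{k_j}, \tag{3.3}$$

$$\|u_{k_j}\|\le(1-\gamma_j)\,\|u_{k_{j-1}}\|+a_j\cdot\frac{D_j}{a_j} \tag{3.4}$$

$$\phantom{\|u_{k_j}\|}\le\rho_j\max\Big\{\|u_{k_{j-1}}\|,\ \frac{D_j}{a_j}\Big\}. \tag{3.5}$$

Here (3.3) is (3.2) applied $L$ times, and (3.4) is Observation 2.2 applied to each term. Inequality (3.5) holds because the weights $1-\gamma_j$ and $a_j$ are nonnegative and sum to $\rho_j$. Applying (3.5) for $j=n,\dots,1$ gives (3.1). ∎

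**Corollary 3.1.** (Theorem 3.1 of [4], corrected.) *Let $L$ be admissible and $0<\alpha_1(K)<\gamma_L^K$. Suppose that*

$$D_j\le\alpha_1(K)\alpha_2(K)\qquad\text{for }1\le j\le n. \tag{3.6}$$

*Then (1.2) holds, even with $\alpha_2(K)$ in place of $\alpha_2(K)(1+\alpha_1(K))$.*

*Proof.* Take every $a_j=\alpha_1(K)$. Since $\gamma_j\ge\gamma_L^K$, each $\rho_j$ is less than $1$. So the inner maximum in (3.1) is at most $\alpha_2(K)$. ∎

**Note 1.** The monotonicity of $\alpha_1,\alpha_2$ and the condition $\alpha_2(K)<1$ are not needed. Also, (3.6) can be relaxed to $\rho_j\cdots\rho_nD_j\le\alpha_1(K)\alpha_2(K)$, which allows exponentially larger drift in early blocks. Hypothesis (1.1) alone controls only the term $j=n$ of the inner maximum. Section 5 shows that the other terms cannot be dropped.

**Note 2.** If $m$ columns of each $B_j$ have all entries at least $\gamma_j$, we may subtract from all of them. Both results then hold with every $\gamma_L^k$ multiplied by $m$. With $m=|\Omega|$ this gives the improved constant (3.13) of [4].

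**Note 3.** No block length for which the argument of [4] works is lost. That argument needs $\tau(B_j)\le1-\gamma_j$, where $\tau(B)=\max_{x,y}\|B(x,\cdot)-B(y,\cdot)\|$. If this is assumed instead of admissibility, keep $B_j$ in (3.3). Then (3.4) follows from Dobrushin's inequality, which states that $\|(\mu-\mu')B\|\le\tau(B)\|\mu-\mu'\|$ for a stochastic matrix $B$ and distributions $\mu,\mu'$ [5]. The rest is unchanged.

## 4. Application to Client-Server Assignment

This section shows that the last block does suffice for the cooling schemes of [4], after an explicit initial period in the logarithmic case.

### 4.1. Problem formulation

Each of $M$ users is assigned to one of $N\ge2$ servers, so $\Omega=\{1,\dots,N\}^M$. A move reassigns one user, and each state has $M(N-1)$ neighbors. In [4] the cost combines total load and load imbalance. Here $F$ may be any non-constant function. As before, $\Delta F$ bounds its full range, and not only its change in one move.

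**Claim 4.1.** *If $N\ge3$ and $M\ge2$, then $L=M$ is admissible and we may use*

$$\gamma_M^k=\Big(\frac N{M(N-1)}\Big)^Me^{-M\Delta F/T_k}.$$

*Proof.* Two distinct assignments are joined by at most $M$ moves, and an assignment is joined to itself by two. Any move can be split into two by passing through a third server. So any two assignments are joined by exactly $M$ moves. Apply Proposition 3.1(a) and Note 2 with $m=N^M$. ∎

In the remaining cases we choose $L$ by Proposition 3.1(b), with $R=M$, and keep the constant (2.1).

**Claim 4.2.** (Compare [4, Proposition 3.1].) *The drift satisfies*

$$D_j\le\bar D_j:=\Delta F\Big(\frac1{T_{k_j}}-\frac1{T_{k_{j-1}}}\Big).$$

*Proof.* Shift $F$ so that $0\le F\le\Delta F$. The quantity $e^{-F(x)/T_l}P_l(x,y)$ is symmetric in $x$ and $y$. Hence $\pi_l(x)=e^{-F(x)/T_l}/Z_l$, with normalizing constants satisfying $Z_{l+1}\le Z_l$.

Put $s=\Delta F(1/T_{l+1}-1/T_l)$. Then $\pi_{l+1}(x)\ge e^{-s}\pi_l(x)\ge(1-s)\pi_l(x)$, so

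$$\|\pi_l-\pi_{l+1}\|=\sum_x\big(\pi_l(x)-\pi_{l+1}(x)\big)^+\le s.$$

Sum over the block. ∎

### 4.2. Adiabatic time

**Theorem 4.1.** *Let $0<\theta<1$, and suppose that the cooling scheme is one of the following.*

1. *Exponential: $T_k=T_0(T_{final}/T_0)^{k/K}$, with $0<T_{final}<T_0$.*
2. *Logarithmic: $T_k=c/\log(k+d)$, with $c>0$, $d>1$ and $(1-\theta)(k_j+d)\gamma_j\ge L$ for $1\le j<n$.*

*Then*

$$\|\nu_K-\pi_K\|\le\max\Big\{\prod_{j=1}^n\big(1-(1-\theta)\gamma_j\big)\,\|\nu_{K_0}-\pi_{K_0}\|\,;\ \frac{\Delta F}{\theta\gamma_L^K}\Big(\frac1{T_K}-\frac1{T_{K-L}}\Big)\Big\}. \tag{4.1}$$

*Proof.* Apply Theorem 3.1 with $a_j=\theta\gamma_j$, and bound $D_j$ by $\bar D_j$. It is enough to show that $\rho_j\bar D_j\le\bar D_{j+1}$ for $j<n$. Indeed, since $a_{j+1}\le a_j$, the inner maximum is then attained at $j=n$, and $\rho_n<1$.

For exponential cooling, $1/T_k$ is convex in $k$. So $\bar D_{j+1}\ge\bar D_j\ge\rho_j\bar D_j$.

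For logarithmic cooling, put $x_j=k_j+d$, so that $\bar D_{j+1}=(\Delta F/c)\log(1+L/x_j)$. The function $x\log(1+L/x)$ is increasing. Hence

$$\bar D_{j+1}\ge\frac{x_{j-1}}{x_j}\bar D_j=\Big(1-\frac L{x_j}\Big)\bar D_j\ge\rho_j\bar D_j.\qquad∎$$

**Corollary 4.1.** *Consider exponential cooling, let $0<\epsilon<1$, and write $\gamma=\gamma_L^K$, which depends on $T_{final}$ but not on $K$. Then $\|\nu_K-\pi_K\|\le\epsilon$ for every initial distribution whenever $K$ is a multiple of $L$ and*

$$K\ge\frac{2L}{\gamma}\max\Big\{\log\frac1\epsilon\,;\ \frac{\Delta F\log(T_0/T_{final})}{\epsilon\,T_{final}}\Big\}.$$

*Proof.* Take $\theta=1/2$ and $K_0=0$ in (4.1). The first term is at most $e^{-K\gamma/(2L)}$. By $1-e^{-x}\le x$, the second is at most $2L\Delta F\log(T_0/T_{final})/(\gamma KT_{final})$. ∎

**Note 4.** In the setting of Claim 4.1, exponential cooling with $\theta=T_K/T_0$ and $K_0=0$ gives Theorem 4.1 of [4], with $\Delta F$ as defined here. For logarithmic cooling, the extra condition holds if $K_0\ge L/((1-\theta)\gamma_L^K)$. If $d$ and $c>L\Delta F$ are fixed, it holds for all large $K_0$, uniformly in $K$, because $(k+d)\gamma_L^k$ is a constant multiple of $(k+d)^{1-L\Delta F/c}$.

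## 5. Numerical Examples

We now show that neither correction can be omitted. Let $\Omega=\{0,1\}$, with each state the neighbor of the other, and let $F(x)=x$ and $\Delta F=1$. Take $K_0=0$ and $L=1$, which is the diameter. Then $\gamma_1^k=q_k=e^{-1/T_k}$, and

$$P_k=\begin{pmatrix}1-q_k&q_k\\1&0\end{pmatrix},\qquad p_k:=\pi_k(1)=\frac{q_k}{1+q_k}.$$

A cooling scheme can thus be specified through $q_k$ or $p_k$. Since $\nu_k(1)=q_k(1-\nu_{k-1}(1))$ and $p_k=q_k(1-p_k)$, we have

$$\|\nu_k-\pi_k\|=q_k\,|\nu_{k-1}(1)-p_k|. \tag{5.1}$$

**Example 5.1.** (Earlier blocks matter.) Let $\alpha_2(1)=1/4$ and $\alpha_2(k)=1/(500k)$ for $k\ge2$. Define

$$p_0=\frac14,\qquad p_k=\frac{p_{k-1}}{1+\alpha_2(k)},\qquad \alpha_1(k)=p_k.$$

Both $\alpha_1$ and $\alpha_2$ are strictly decreasing. Since $\sum_k\alpha_2(k)=\infty$, the temperatures decrease strictly to $0$. We have $\alpha_1(k)<q_k$ and

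$$\|\pi_{k-1}-\pi_k\|=p_{k-1}-p_k=\alpha_1(k)\alpha_2(k).$$

So (1.1) holds for every $K\ge1$. The length $L=1$ is admissible, because $q_k\le1/3$ and so the entries of the first column of $P_k$ exceed $q_k$.

Start from $\nu=\pi_0$ and take $K=2$. The first term of (1.2) vanishes, however its product is indexed. Thus (1.2) asserts that

$$\|\nu_2-\pi_2\|\le0.001\,(1+p_2)<0.0012.$$

On the other hand, $p_1=1/5$, $q_1=1/4$, $\nu_1(1)=3/16$ and $q_2>p_2=200/1001>0.199$. By (5.1),

$$\|\nu_2-\pi_2\|>0.199\,(0.199-0.1875)>0.002.$$

**Example 5.2.** (The diameter can be too short.) Let $K=1$, $q_0=4/5$, $q_1=3/4$ and $\alpha_1(1)=\alpha_2(1)=1/7$. There is a single block, with drift $4/9-3/7=1/63<1/49$. So both (1.1) and (3.6) hold.

Start in state $1$. Then $\nu_0(1)=0$ and $\|\nu_0-\pi_0\|=4/9$. The right side of (1.2) is $\max\{11/63;\,8/49\}<0.18$. By (5.1), the left side is $9/28>0.32$.

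## 6. Conclusion

The adiabatic bound of [4] fails as printed. It holds, with a smaller constant, when the block length is admissible and the drift condition is imposed on every block. In that form it is a special case of Theorem 3.1, which needs only stationarity, one column bounded from below, and the triangle inequality. The same theorem gives explicit bounds for exponential and logarithmic cooling in the client-server assignment problem.
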